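\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{cite,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf \textit{(#1).}}}
\newcommand{\oprocend}{\unskip\hfill$\square$}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\bar}{\overline}
\allowdisplaybreaks

\title{Tight Bounds for Distributed Network Orientation\\ by Sink Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A simple distributed rule for orienting a network lets any node with
  at least $c$ outgoing edges turn itself into a sink. The rule is used
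  to color planar graphs, to maintain sparse dynamic graphs, and to
  schedule distributed optimal power flow solvers. It is known to stop
  exactly when every subgraph has a node of degree less than~$c$. This
  paper determines how long it takes. For $c\ge3$, the worst-case
  number of updates on $N$ nodes is $\Theta(\varphi_c^N)$, where
  $\varphi_c$ is the growth rate of the $(c-1)$-step Fibonacci numbers.
  For $c=3$ this occurs on planar networks of maximum degree four. The
  growth is governed by the excess $\eps$, the largest amount by which
  the degree sum of a subgraph exceeds $c$ times its number of nodes.
  Every execution has $O(2^\eps N^2)$ updates, which is tight in both
  parameters for odd~$c$. Nevertheless, every execution ends within
  $N(N+1)/2$ rounds. The worst case is $\Theta(N^3)$ updates under the
  synchronous schedule and $\Theta(N^2)$ under the best schedule. We
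  use these results to determine how long a node must persist before
  it can conclude that its threshold is too small.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many distributed algorithms need an acyclic orientation of the network
to decide which of two neighbors acts first. One example is the
scheduled-asynchronous method of Chang, Cort\'es, and
Mart\'inez~\cite{CCM} for optimal power flow. Its orientation comes
from a coloring, which in turn comes from a preliminary orientation
with small out-degrees. To compute the latter,
\cite[Algorithm~2]{CCM} turns a node into a sink whenever its
out-degree reaches a threshold~$c$. The process stops if and only if
every induced subgraph has a node of degree less than~$c$
\cite[Theorem~V.2]{CCM}. A node does not know whether this condition
holds, so it counts its own updates and raises its threshold when the
count passes a parameter~$\bar m$, which we call the patience. A value
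near ten works in the experiments of~\cite{CCM}, and the
characterization of $\bar m$ is left open there. This leads to the
question of the present paper: if the threshold is large enough for the
process to stop, how many updates can it make before stopping?

\textit{Literature review:} Ghosh and Karaata~\cite{GK} introduced the
rule, with $c=6$, for the self-stabilizing coloring of planar graphs.
The work~\cite{TJH} reports an $O(N^2)$ bound on the moves of a related
planar edge-coloring algorithm. The orientation problem itself is easy.
It is solved centrally by deleting nodes of small degree~\cite{MB}, and
Goddard et al.~\cite{GHJS} give several self-stabilizing algorithms for
general thresholds, one of which runs in polynomial time. Our subject
is the particular rule of~\cite{GK,CCM}.

The same rule is the reset operation of Brodal and Fagerberg~\cite{BF}
for dynamic graphs. Their potential argument requires a threshold
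larger than twice the maximum out-degree of a reference orientation.
The work~\cite{KS} studies the out-degrees reached during a cascade of
resets, and~\cite{HW} contains recent progress on dynamic orientation.
The potential argument does not apply to thresholds below the average
degree of the densest subgraph, although the rule may stop at about
half of that value. The search in~\cite{CCM} is designed to reach these
smaller thresholds.

When the threshold of each node equals its degree, the rule is full
link reversal~\cite{GB}, whose work and time are quadratic in the worst
case~\cite{BT}. We borrow from this theory the alternation of
neighbors and the counting of updates along paths~\cite{BT,CGWW}, and
we regard the quadratic bounds for planar graphs at $c=2$ and $c=6$ as
essentially known. The rule also resembles chip-firing. There, the
length of a terminating game is independent of the
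schedule~\cite{BLS}, polynomial on undirected graphs~\cite{Ta}, and
possibly exponential on directed ones~\cite{Er}. Exponential gaps
between moves and rounds are known for other self-stabilizing
algorithms~\cite{DJ}. We are not aware of a polynomial bound on the
rounds of the sink rule, or of tight bounds on its updates, that cover
all the graphs on which it stops.

\textit{Statement of contributions:} Our first contribution is the
worst-case number of updates under arbitrary schedules. For each
$c\ge3$ it is $\Theta(\varphi_c^N)$, where $\varphi_3\approx1.618$ and
$\varphi_4\approx1.839$, and these two rates occur on planar graphs.
Our second contribution identifies the source of this growth. On a
graph of excess~$\eps$, no node updates more than $4cN2^\eps$ times.
The setting of~\cite{BF} and the planar setting of~\cite{GK} both have
$\eps=0$. For odd $c$, the bound is attained up to a constant factor at
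a constant fraction of the nodes. Our third contribution shows that
fairness removes the exponential growth on every graph. All executions
have $O(N^2)$ rounds, and we obtain tight bounds for the synchronous
schedule and for the best schedule. Finally, we derive the patience
needed on planar networks, and we exhibit a fixed network on which no
value of $\bar m$ is safe under all schedules.

\textit{Organization:} Section~\ref{sec:prelim} fixes the terminology
and Section~\ref{sec:problem} defines the process.
Sections~\ref{sec:arbitrary} and~\ref{sec:fair} treat arbitrary and
fair schedules, respectively. Section~\ref{sec:planar} deals with
planar networks and the patience. Section~\ref{sec:conclusions} lists
open questions, and the appendix contains the devices used in the lower
bounds.

\section{Preliminaries}\label{sec:prelim}
This section collects our notation and the graph parameters that appear
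in the bounds.

\subsection{Notation}
We write $|S|$ for the size of a set and $x_+=\max\{x,0\}$. The integer
$c\ge2$ is fixed, and the constants hidden in $O$, $\Omega$, and
$\Theta$ depend only on~$c$.

\subsection{Graph Theory}
A graph $\G=(\N,\E)$ is finite, simple, and undirected, with $N=|\N|$
nodes. We write $u\sim v$ if $u$ and $v$ are neighbors. For
$S\subseteq\N$, let $e(S)$ be the number of edges inside $S$ and
$\deg_S(v)$ the number of neighbors of $v$ in~$S$. In an orientation,
$v\to u$ means that the edge $\{v,u\}$ points to~$u$. A \textit{source}
has no incoming edges and a \textit{sink} has no outgoing edges. The
\textit{path power} $P_n^k$ has nodes $v_1,\dots,v_n$, with
$v_i\sim v_j$ if $1\le|i-j|\le k$. It is planar for $k\le3$, since
$P_n^3$ is built by inserting each $v_i$ into the triangular face
$v_{i-3}v_{i-2}v_{i-1}$.

Given positive integer thresholds $h(v)$, a \textit{peeling order} is a
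linear order of the nodes in which every $v$ has fewer than $h(v)$
later neighbors. The graph is \textit{$c$-peelable} if it has a peeling
order for $h\equiv c$. Equivalently, it is $(c-1)$-degenerate: every
nonempty induced subgraph has a node of degree less than~$c$. In this
case the sets
\begin{align*}
  L_1=\N,\qquad L_{j+1}=\{v\in L_j \;|\; \deg_{L_j}(v)\ge c\}
\end{align*}
decrease strictly until they become empty. The \textit{depth} $D$ is
the number of nonempty sets $L_j$, and we let
\begin{align*}
  \Lambda=\sum_{j\ge1}|L_j|\le\min\{ND,\;N(N+1)/2\}.
\end{align*}
The \textit{excess} of $\G$ is the nonnegative integer
\begin{align}\label{eq:excess}
  \eps=\max_{S\subseteq\N}\big(2e(S)-c|S|\big)
  \le\sum_{v\in\N}(\deg(v)-c)_+ ,
\end{align}
where $S$ may be empty. It vanishes exactly when no subgraph has
average degree larger than~$c$.

\section{Problem Formulation}\label{sec:problem}
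Here we define the process and the ways in which we measure its length.

Consider a graph with thresholds $h$ and an initial acyclic
orientation. Unless stated otherwise, $h\equiv c$. A node $v$ is
\textit{enabled} if its out-degree is at least $h(v)$. In one
\textit{step}, the nodes of a nonempty set $U$ of enabled nodes
\textit{update}. Every edge with exactly one end in $U$ is directed
toward that end, and edges with no end in $U$ are unchanged. Edges
inside $U$ receive any directions that keep the orientation acyclic. In
particular, a node that updates alone becomes a sink. This covers the
implementation in~\cite{CCM}, where edges point toward larger labels
and an updating node takes a label above the current labels of its
neighbors. Ties created by simultaneous updates can be broken by node
identities.

An \textit{execution} is a sequence of steps. It is \textit{complete}
if it ends with no enabled node and \textit{sequential} if $|U|=1$ at
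each step. It is \textit{synchronous} if it is complete and all enabled
nodes update at each step. We denote by $f(v)$ the number of updates
of~$v$. Two properties follow directly from the definition:
\begin{enumerate}[(P1)]
\item an enabled node stays enabled until it updates;
\item if $v$ updates at step $a$, and $v\to u$ just before a step
  $b>a$, then $u$ updates at some step in $[a,b)$.
\end{enumerate}
The first \textit{round} of a complete execution is the shortest prefix
in which every initially enabled node updates. Later rounds are defined
in the same way from the rest of the execution. Rounds thus measure
time at the pace of the slowest node.

Our goal is to bound $\max_v f(v)$, $\sum_v f(v)$, and the number of
rounds on $c$-peelable graphs. Worst cases are taken over graphs with
at most $N$ nodes and over initial orientations. None of our upper
bounds uses acyclicity, so they also apply to the cascades of resets
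in~\cite{BF}.

\section{Arbitrary Schedules}\label{sec:arbitrary}
In this section we bound the number of updates with no assumption on
the schedule, first in terms of the size of the graph and then in terms
of its excess.

\subsection{Dependence on the Number of Nodes}
For $c\ge3$, let $\varphi_c\in(1,2)$ be the positive root of
\begin{align*}
  x^{c-1}=x^{c-2}+\dots+x+1 .
\end{align*}

\begin{theorem}\longthmtitle{Worst-case number of
    updates}\label{thm:fib}
  Every execution on a $c$-peelable graph is finite. For $c\ge3$, the
  worst-case values of $\sum_v f(v)$ and $\max_v f(v)$ are both
  $\Theta(\varphi_c^N)$. For $c\in\{3,4\}$, this order is attained by
  planar graphs of bounded degree, with maximum degree four if $c=3$.
\end{theorem}
\begin{proof}
  \emph{Upper bound.} Let $k=c-1$ and fix a peeling order. Whenever $v$
  updates, one of its out-neighbors precedes it in this order. By (P2),
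  if $a<b$ are consecutive update steps of $v$, an earlier neighbor
  updates in $[a,b)$. Hence
  \begin{align*}
    f(v)\le1+\sum_{u\sim v,\;u<v}f(u),
  \end{align*}
  and $f(v)$ is at most the number of increasing paths that end at $v$,
  the trivial path included. We count these paths by their first node.
  Define the nondecreasing sequence
  \begin{align*}
    \alpha_j=1+\alpha_{j-1}+\dots+\alpha_{j-k}\quad(j\ge1),
  \end{align*}
  with $\alpha_j=0$ for $j\le0$. Each node has at most $k$ later
  neighbors. By induction, at most $\alpha_j$ increasing paths start at
  the $j$th node from the end. Thus
  $\sum_v f(v)\le\alpha_1+\dots+\alpha_N$. For $k\ge2$, the positive
  numbers $\alpha_j+1/(k-1)$ satisfy the same homogeneous recurrence as
  $\varphi_c^j$, and so this sum is $O(\varphi_c^N)$.

  \emph{Lower bound.} Take $\D=P_n^k$ with all edges pointing toward
  larger indices. Give each node a threshold equal to one plus its
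  number of later neighbors. Add a leaf $v_0$ with threshold $c$ and
  the edge $v_1\to v_0$. Then $v_0,v_1,\dots,v_n$ is a peeling order
  and $v_1$ is enabled. By Lemma~\ref{lem:cascade}, there is a
  sequential execution in which $v_j$ updates $\pi_j$ times, where
  $\pi_j$ is the number of increasing paths from $v_1$ to~$v_j$. These
  numbers are positive and satisfy $\pi_j=\pi_{j-1}+\dots+\pi_{j-k}$
  for $j>k$. Therefore $\pi_n=\Theta(\varphi_c^n)$.

  Only the last $k$ nodes have threshold below~$c$.
  Lemma~\ref{lem:reflector} then reproduces the execution on a
  $c$-peelable graph with $n+O(1)$ nodes, which is planar if $c\le4$.
  For $c=3$, each $v_j$ has at most two earlier neighbors and at most
  two others, and the added nodes have degree three.
\end{proof}

\subsection{Dependence on the Excess}
The graphs above have excess proportional to~$N$. We next show that
each unit of excess can at most double the bound on the number of
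updates. Note that a graph of small excess may have many nodes of
degree above $c$, since nodes of small degree can compensate for them.
The main point of the proof is that this compensation is not available
among the nodes that update often.

\begin{theorem}\longthmtitle{The excess governs the number of
    updates}\label{thm:excess}
  In every execution on a $c$-peelable graph of excess~$\eps$,
  \begin{align}\label{eq:excess-bound}
    f(v)\le4cN\,2^{\eps},\quad\forall v\in\N .
  \end{align}
  Conversely, for each odd $c\ge3$ there is a constant $C$ with the
  following property. For all integers $\eps\ge0$ and
  $N\ge C(\eps+1)$, some $c$-peelable graph with at most $N$ nodes and
  excess at most $\eps$ has an execution in which $\Omega(N)$ nodes
  update $\Omega(N2^\eps)$ times each. The graph has bounded degree and
  is planar if $c\in\{3,5\}$.
\end{theorem}
\begin{proof}
  We truncate the update counts, use them to distribute the excess over
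  the nodes, and then bound the counts along a peeling order.

  \emph{Local inequality.} Let $g=f+1$. By (P2), the edge $\{v,u\}$
  points to $u$ at no more than $g(u)$ of the updates of~$v$. Every
  update requires $c$ outgoing edges, so
  \begin{align}\label{eq:local}
    c f(v)\le\sum_{u\sim v}\min\{f(v),g(u)\}.
  \end{align}

  \emph{Distribution of the excess.} Let $T=2cN$ and
  $w(v)=\min\{1,g(v)/T\}$, and define
  \begin{align}\label{eq:share}
    s(v)=\sum_{u\sim v}\min\{w(u),w(v)\}-c\,w(v)+\frac cT .
  \end{align}
  Multiply~\eqref{eq:local} by $w(v)/g(v)$, which is at most $1/T$. The
  left side becomes at least $c\,w(v)-c/T$. The term of $u$ on the
  right becomes at most $\min\{w(v),g(u)/T\}=\min\{w(v),w(u)\}$. Hence
  $s(v)\ge0$ for every~$v$. Moreover, with
  $S_\theta=\{v\;|\;w(v)>\theta\}$,
  \begin{align}\label{eq:total-share}
    \sum_{v\in\N}s(v)
    =\int_0^1\!\big(2e(S_\theta)-c|S_\theta|\big)\,d\theta+\frac12
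    \le\eps+\frac12 .
  \end{align}
  Let $S=\{v\;|\;g(v)\ge T\}$. Nodes outside $S$
  satisfy~\eqref{eq:excess-bound}. For $v\in S$, set
  $\sigma(v)=(\deg_S(v)-c)_+$. Since $w=1$ on $S$ and $s(v)\ge0$, we
  have $\sigma(v)\le s(v)$. The integer
  $\bar\sigma=\sum_{v\in S}\sigma(v)$ is therefore at most~$\eps$.

  \emph{Growth along a peeling order.} Fix $v\in S$, and let $F\ge T$
  be an upper bound for $g$ on the nodes of $S$ that precede~$v$. Let
  $v$ have $p$ earlier and $\ell$ later neighbors in $S$, and put
  \begin{align*}
    q=c-\ell\ge1,\qquad b=\sum_{u\sim v,\;u\notin S}w(u).
  \end{align*}
  The definition of $\sigma$ gives $p\le q+\sigma(v)$,
  and~\eqref{eq:share} gives $p+b\le q+s(v)$. In~\eqref{eq:local},
  bound the terms of the $\ell$ later neighbors in $S$ by $f(v)$ and
  all other terms by $g(u)$. This yields
  \begin{align*}
    q f(v)&\le pF+bT=p(F-T)+(p+b)T\\
    &\le(q+\sigma(v))(F-T)+(q+s(v))T .
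  \end{align*}
  Dividing by $q\ge1$ and using $1+\sigma(v)\le2^{\sigma(v)}$, we get
  \begin{align*}
    g(v)&\le(1+\sigma(v))(F-T)+(1+s(v))T+1\\
    &\le2^{\sigma(v)}F+(s(v)-\sigma(v))T+1 .
  \end{align*}
  The last expression is at least $F$, so it can serve as the value of
  $F$ for the next node of~$S$. Starting from $F=T$, and
  using~\eqref{eq:total-share} and $N\le T/2$, we conclude that
  \begin{align*}
    \max_{v\in S}g(v)
    &\le2^{\bar\sigma}\Big(T+T\sum_{v\in S}(s(v)-\sigma(v))+N\Big)\\
    &\le2^{\bar\sigma}(2+\eps-\bar\sigma)\,T\le2^{\eps+1}T .
  \end{align*}
  This proves~\eqref{eq:excess-bound}.

  \emph{Lower bound.} Let $\D$ have the ordered nodes
  \begin{align*}
    v_0<u_1<v_1<\dots<u_\eps<v_\eps<t_1<\dots<t_n .
  \end{align*}
  Its edges form the triangles $v_{i-1}u_iv_i$ and the path
  $v_\eps t_1\cdots t_n$, and they point toward later nodes. Each node
  has threshold one plus its number of later neighbors. There are
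  $2^\eps$ increasing paths from $v_0$ to each~$t_i$. Attach a path
  $y_0y_1\cdots y_n$ with $y_n=v_0$, directions $y_i\to y_{i-1}$, and
  $h(y_i)=2$ for $i<n$. We call this path the \textit{fuse}. The nodes
  $y_0,\dots,y_{n-1}$ followed by those of $\D$ form a peeling order.

  For $j=1,\dots,n$, run the cascade of Lemma~\ref{lem:cascade} at
  $v_0$ and then, if $j<n$, update $y_{n-1},y_{n-2},\dots,y_j$. At the
  start of pass $j$, the edges of $\D$ have their initial directions
  and $y_i\to y_{i-1}$ for all $i\ge j$. Every update in the pass is
  therefore allowed, and the same statement holds for pass $j+1$. In
  total, each $t_i$ updates $n2^\eps$ times.

  Now apply Lemma~\ref{lem:reflector}. The resulting graph has
  $O(n+\eps)$ nodes. Since $c$ is odd, its only nodes of degree above
  $c$ are $v_1,\dots,v_\eps$, which have degree $c+1$. Its excess is at
  most $\eps$ by~\eqref{eq:excess}. Taking $n$ proportional to $N$
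  finishes the proof.
\end{proof}

\begin{remark}\longthmtitle{Nearly planar networks}
  {\rm Suppose that a $6$-peelable graph becomes planar after the
    deletion of $x$ edges, as happens when it is drawn with $x$
    crossings. Then $e(S)\le3|S|+x$ for all $S$, so $\eps\le2x$ and the
    rule of~\cite{GK} makes $O(4^xN^2)$ updates. An exponential
    dependence on $x$ cannot be avoided, because the graphs of
    Theorem~\ref{thm:fib} have $O(N)$ edges.}\oprocend
\end{remark}

\section{Fair Schedules}\label{sec:fair}
The long executions above keep some enabled nodes waiting while others
update many times. This section shows that such waiting is necessary,
and then proves that the resulting bounds are tight.

\subsection{Decomposition into Epochs}
We cut a complete execution into consecutive \textit{epochs}. An epoch
ends as soon as every node that is currently enabled has updated during
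that epoch. Let $S_j$ be the set of nodes that update in epoch~$j$. The
next result shows that the epochs peel the graph, although no node is
ever deleted.

\begin{lemma}\longthmtitle{Epochs peel the graph}\label{lem:epoch}
  No node outside $S_j$ is enabled at or after the end of epoch~$j$.
  Moreover, $S_j\subseteq L_j$.
\end{lemma}
\begin{proof}
  At the end of epoch $j$, no node outside $S_j$ is enabled, and every
  edge with exactly one end in $S_j$ points to that end. Further
  updates inside $S_j$ change no edge incident to a node outside~$S_j$.
  Such a node thus never becomes enabled.

  It follows that a node $v\in S_{j+1}$ has also updated in epoch~$j$.
  When it updates in epoch $j+1$, it has at least $c$ out-neighbors. By
  (P2), they have all updated since the beginning of epoch $j$, and so
  they belong to~$S_j$. Therefore
  \begin{align}\label{eq:peel}
    S_{j+1}\subseteq\{v\in S_j\;|\;\deg_{S_j}(v)\ge c\},
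  \end{align}
  and $S_j\subseteq L_j$ follows by induction.
\end{proof}

\begin{theorem}\longthmtitle{Polynomial bounds under
    fairness}\label{thm:fair}
  The following hold for complete executions on a $c$-peelable graph.
  \begin{enumerate}[(i)]
  \item There are at most $\Lambda\le N(N+1)/2$ rounds.
  \item If no node updates more than $B$ times in a round, then
    $f(v)\le B\Lambda$ for all~$v$. This applies with $B=1$ to
    synchronous executions and to first-in first-out service of the
    enabled nodes.
  \item If each step updates one enabled node chosen uniformly at
    random, the expected number of updates is at most~$N\Lambda$.
  \item If each step updates one enabled node with the fewest updates
    so far, then $f(v)\le D$ for all $v$ and $\sum_vf(v)\le\Lambda$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Call an update \textit{fresh} if it is the first update of its node
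  in its epoch. By Lemma~\ref{lem:epoch}, there are
  $\sum_j|S_j|\le\Lambda$ fresh updates. Before any step, some enabled
  node has not yet updated in the epoch of that step. By (P1), the
  epoch cannot end before this node updates, so its next update is
  fresh.

  Applying this at the beginning of a round shows that each round
  contains a fresh update. This proves (i), and (ii) follows. Under
  first-in first-out service, a round consists of one update of each
  node that is in the queue when the round begins. In (iii), each step
  is fresh with conditional probability at least $1/N$. The expected
  number of steps is hence at most $N$ times the expected number of
  fresh updates.

  For (iv), we show by induction that all updates are fresh. During
  epoch $j$, an enabled node belongs to $S_1,\dots,S_{j-1}$. It has made
  $j-1$ updates if it has not updated in this epoch, and $j$ updates
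  otherwise. A node of the first kind exists, so the schedule chooses
  one. Consequently $f(v)$ is the number of sets $S_j$ that
  contain~$v$, and Lemma~\ref{lem:epoch} gives both bounds.
\end{proof}

\subsection{Tightness}
Call a node \textit{rigid} if $h(v)\ge\deg(v)$. A rigid node can update
only when it is a source. Two rigid neighbors with initial direction
$u\to v$ must therefore alternate, starting with~$u$, and cannot update
in the same step. Counting the updates made up to any given time,
\begin{align}\label{eq:alternate}
  f(u)-f(v)=
  \begin{cases}
    0,&\text{if currently }u\to v,\\
    1,&\text{if currently }v\to u.
  \end{cases}
\end{align}
We first adapt an argument from link reversal~\cite{BT,CGWW} to show
that no schedule improves on the worst-case order in
Theorem~\ref{thm:fair}(iv).

\begin{proposition}\longthmtitle{Lower bound for all
    schedules}\label{prop:all}
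  For each $c\ge2$, there are oriented $c$-peelable graphs on which, in
  every complete execution, $\Omega(N)$ nodes update $\Omega(N)$ times
  each. They are planar if $c\le6$.
\end{proposition}
\begin{proof}
  Take $P_n^k$ with all thresholds equal to $2k$, so that all nodes are
  rigid. Let $r(v_i)=|i-n/2-1/4|$ and direct each edge toward the
  larger value of~$r$. In the final orientation, start from a node $v$
  and walk against the edges until a source is reached. This source is
  not enabled, so its degree is below~$2k$. It has never updated, and
  its value of $r$ is at least $n/2-k$. By~\eqref{eq:alternate}, $f$
  drops by one at each move of the walk that increases $r$, and is
  unchanged at the other moves. A move changes $r$ by at most~$k$. Thus
  $f(v)\ge n/(4k)-1$ whenever $r(v)\le n/4$.

  The choices $k=1$ and $k=3$ settle $c=2$ and $c=6$. For the other
  values of $c$, apply Lemma~\ref{lem:reflector} to the case $k=1$.
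\end{proof}

The synchronous schedule can be worse than the best one by a factor of
order~$N$. The construction uses a ring that turns slowly and a hub
that responds to the individual updates along the ring.

\begin{theorem}\longthmtitle{Lower bound for synchronous
    executions}\label{thm:sync}
  For each $c\ge3$, there are oriented $c$-peelable graphs on which
  every synchronous execution has $\Omega(N^2)$ rounds, and $\Omega(N)$
  nodes update $\Omega(N^2)$ times each. They are planar if $c\le5$.
\end{theorem}
\begin{proof}
  Let $K$ be the constant of Lemma~\ref{lem:reflector} and let
  $n\ge2K+4$. We build an acyclically oriented planar graph $\Hc$ from
  four parts:
  \begin{itemize}
  \item a ring $x_0\to x_1\to\dots\to x_{n-1}$, closed by
    $x_0\to x_{n-1}$;
  \item a fuse $y_n\to y_{n-1}\to\dots\to y_0$ with $y_n=x_0$;
  \item a hub $z$, with $x_i\to z$ for $1\le i\le n-1$;
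  \item a tail $z\to t_1\to\dots\to t_n$.
  \end{itemize}
  Set $h(y_0)=h(z)=2$ and $h(v)=\deg(v)\le3$ for the other nodes. All
  nodes except $z$ are rigid, and
  \begin{align*}
    y_0,\dots,y_{n-1},\;x_0,\dots,x_{n-1},\;z,\;t_1,\dots,t_n
  \end{align*}
  is a peeling order. Lemma~\ref{lem:reflector} gives a $c$-peelable
  graph with $O(n)$ nodes. Consider a synchronous execution on it and
  its restriction to~$\Hc$, keeping the original numbering of the
  steps. A node enabled in $\Hc$ updates within the next $K$ steps.
  By~\eqref{eq:alternate}, the ring nodes update in the cyclic order
  $x_0,x_1,\dots$, at most one per step.

  \emph{The fuse.} Suppose that $x_0$ makes its $j$th update at step
  $T_j$. We claim that $y_{n-i}$ makes its $j$th update by step
  $T_j+iK$, for $1\le i\le n-j$. This update requires only the $j$th
  update of $y_{n-i+1}$ and, if $j\ge2$, the $(j-1)$th update of
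  $y_{n-i-1}$. By induction on $j$ and then on $i$, both occur by step
  $T_j+(i-1)K$, because $T_j-T_{j-1}\ge n\ge2K$. The claim follows.

  \emph{The hub.} If three consecutive ring updates occur at steps
  $a_1<a_2<a_3$, then $z$ updates in $[a_1,a_3+K]$. Indeed, at least
  two of the three nodes are neighbors of~$z$. If $z$ does not update
  in $[a_1,a_3]$, it is enabled after step~$a_3$.

  \emph{The ring.} The node $x_0$ is initially enabled. Suppose that a
  ring update occurs at step $a$, that fewer than $n^2$ have occurred
  so far, and that $x_i$ is next in the cyclic order. We show that
  $x_i$ is enabled after step~$a$. Its two ring edges point outward. If
  it has never updated, so does its third edge. Otherwise, its last
  update has been followed by $n-1$ ring updates at distinct steps. For
  $i=0$, the claim on the fuse shows that $y_{n-1}$ has updated since
  then. For $i\ge1$, apply the property of the hub to the first three
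  of those ring updates. Since $n-4\ge K$, it shows that $z$ has
  updated after $x_i$ and no later than step~$a$. In both cases the
  third edge points outward.

  The ring therefore makes $n^2$ updates, the first by step $K$ and the
  others at intervals of between one and $K$ steps. The execution has
  at least $n^2$ steps, each of which is a round. Furthermore, $z$
  updates in every window of $4K$ consecutive steps contained in
  $[1,n^2]$.

  \emph{The tail.} Let $\tau_{i,j}$ be the step of the $j$th update of
  $t_i$, with $\tau_{i,0}=\tau_{n+1,j}=0$. By~\eqref{eq:alternate} and
  the last observation,
  \begin{align*}
    \tau_{i,j}&\le\max\{\tau_{i-1,j},\,\tau_{i+1,j-1}\}+K,
    \quad 2\le i\le n,\\
    \tau_{1,j}&\le\max\{\tau_{1,j-1}+4K,\,\tau_{2,j-1}\}+K,
  \end{align*}
  where the second line holds if $\tau_{1,j-1}+4K\le n^2$. Induction on
  $i+2j$ gives $\tau_{i,j}\le5K(i+2j)$ whenever the right side is at
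  most~$n^2$. Each of the $n$ tail nodes thus updates $\Omega(n^2)$
  times.
\end{proof}

\section{Planar Networks and the Choice of Patience}\label{sec:planar}
We now return to the setting of~\cite{CCM}, where the network is planar
and $2\le c\le6$. Table~\ref{tab:planar} summarizes the worst cases.
For $c=2$ the graph is a forest, so $\eps=0$. For $c=6$, Euler's
formula also gives $\eps=0$. These two rows follow from
Theorem~\ref{thm:excess} and Proposition~\ref{prop:all}. The
exponential entries come from Theorem~\ref{thm:fib} and, for the lower
bound at $c=5$, from Theorem~\ref{thm:excess} with $\eps$ proportional
to~$N$. The other entries follow from Section~\ref{sec:fair}.

\begin{table}[h]
  \centering
  \caption{Worst-case order of (total updates, updates of one node) on
    planar $c$-peelable graphs.}\label{tab:planar}
  \renewcommand{\arraystretch}{1.25}
  \begin{tabular}{||c|c|c|c||}
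    \hline
    $c$ & Worst schedule & Synchronous & Best schedule\\ \hline
    2 & $(N^2,\,N)$ & $(N^2,\,N)$ & $(N^2,\,N)$\\ \hline
    3 & $(\varphi_3^N,\,\varphi_3^N)$ & $(N^3,\,N^2)$ & $(N^2,\,N)$\\ \hline
    4 & $(\varphi_4^N,\,\varphi_4^N)$ & $(N^3,\,N^2)$ & $(N^2,\,N)$\\ \hline
    5 & $(2^{\Theta(N)},\,2^{\Theta(N)})$ & $(N^3,\,N^2)$ & $(N^2,\,N)$\\ \hline
    6 & $(N^2,\,N)$ & $(N^2,\,N)$ & $(N^2,\,N)$\\ \hline
  \end{tabular}
\end{table}

In~\cite[Algorithm~2]{CCM}, a node may update $\bar m+1$ times at each
threshold below six. The next time it acts while enabled, it raises its
threshold by one instead of updating. The largest final threshold
bounds the number of colors used afterwards. If all nodes start at a
sufficient threshold $c\le5$, the algorithm coincides with our process
until the first raise. The second entries in Table~\ref{tab:planar}
therefore give the order of the least patience that excludes needless
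raises on all planar networks of a given size. For $c=3$, it is
$\Theta(N^2)$ under the synchronous schedule and $\Theta(\varphi_3^N)$
with no assumption on the schedule.

The algorithm of~\cite{CCM} starts at threshold two, which is too small
if the network has a cycle. In that case the schedule decides whether a
safe patience exists at all.

\begin{proposition}\longthmtitle{Patience when starting from threshold
    two}\label{prop:patience}
  Let all thresholds start at two.
  \begin{enumerate}[(i)]
  \item There is an oriented planar $3$-peelable graph with $28$ nodes
    on which, for every finite $\bar m$, some schedule raises a
    threshold to four.
  \item Let $\G$ be $c$-peelable with $c\le5$ and depth~$D$. Suppose
    that $\bar m\ge D$, that nodes act one at a time, and that the node
    that acts is always an enabled node with the fewest updates. Then
    no threshold exceeds~$c$.
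  \end{enumerate}
\end{proposition}
\begin{proof}
  (i) Take the graph $\D$ in the proof of Theorem~\ref{thm:excess},
  with two triangles and $n=0$. Its thresholds are $3,2,3,2,1$. Attach
  the four five-node reflectors that the appendix prescribes for $c=3$.
  In place of the fuse, add three nodes with $v_0\to y$,
  $y\to y'\to y''$, and $y\to y''$. The graph is planar, and it can be
  peeled starting with $y'',y',y$.

  A pass consists of the cascade at $v_0$, lifted as in
  Lemma~\ref{lem:reflector}, followed by updates of $y,y',y''$. It
  restores all edges outside the reflectors, so it can be repeated. The
  nodes $y,y',y''$ update once per pass, with out-degree at least two,
  and can do so for $\bar m+1$ passes. All other updates are made at
  out-degree at least three. They remain possible, after a raise from
  two to three if needed, as long as no threshold reaches four. In
  $\bar m+1$ passes, $v_2$ would update $4(\bar m+1)$ times, whereas
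  thresholds two and three allow only $2(\bar m+1)$ updates. Hence some
  threshold reaches four.

  (ii) Define the epochs as before. Only enabled nodes change their
  thresholds, so the first statement of Lemma~\ref{lem:epoch} remains
  true. As in Theorem~\ref{thm:fair}(iv), each node of $S_j$ makes
  exactly its $j$th update in epoch~$j$. All updates of one epoch are
  thus made at the same threshold. If $j_0$ is the first epoch with
  threshold $c$, then~\eqref{eq:peel} holds for $j\ge j_0$ and gives
  $S_{j_0+i}\subseteq L_{i+1}$. No node can then make more than
  $D\le\bar m$ updates at threshold~$c$, and none raises its threshold
  further.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have bounded the length of the sink rule on all the graphs on which
it stops. Under arbitrary schedules, the worst case grows like a
generalized Fibonacci sequence, and the excess of the graph controls
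the exponential factor. The number of rounds is always at most
quadratic, because the epochs of any execution peel the graph. A safe
patience thus depends on the relative speeds of the nodes as well as on
the network. Two constants remain undetermined: the base of the
exponential on planar graphs for $c=5$, and the best base
in~\eqref{eq:excess-bound} for even $c\ge4$. It would also be of
interest to treat nodes that act on outdated labels, and to find the
typical number of updates on random networks with the geometric degree
distribution considered in~\cite{CCM}.

\appendix[Auxiliary Results for the Lower Bounds]
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The lower bounds rely on two devices. The first converts increasing
paths into updates.

\begin{lemma}\longthmtitle{Cascades}\label{lem:cascade}
  Let $\D$ be an induced subgraph with linearly ordered nodes, each of
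  which has threshold one plus its number of later neighbors in~$\D$.
  Suppose that a node $v$ of $\D$ is enabled, and that all edges
  between nodes $\ge v$ point forward, i.e., toward their later end.
  Then there is a sequential execution, the cascade at $v$, in which
  each $u\ge v$ updates once for every increasing path from $v$ to $u$,
  no other node updates, and after which those edges again point
  forward.
\end{lemma}
\begin{proof}
  We use induction from the last node backward. Update $v$, and let
  $u_1>\dots>u_k$ be its later neighbors. We run the cascades at
  $u_1,\dots,u_k$ in this order. Before the cascade at $u_i$, we claim
  that all edges between nodes $>v$ point forward, that $v\to u_j$ for
  $j<i$, and that $u_j\to v$ for $j\ge i$. This is clear for $i=1$.

  Given the claim for $i$, the forward edges of $u_i$ and the edge
  $u_i\to v$ make $u_i$ enabled, so its cascade exists. In it, only
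  nodes $\ge u_i$ update, and the edges between them end up pointing
  forward. Any other edge of $\D$ is either unchanged or turned
  forward. In particular, $\{v,u_i\}$ is turned forward and
  $\{v,u_j\}$ is unchanged for $j>i$. This gives the claim for $i+1$,
  and its instance for $k+1$ is the required final orientation. The
  count follows by classifying the nontrivial increasing paths from $v$
  by their second node.
\end{proof}

The second device reduces unequal thresholds to a common threshold
$c\ge3$. A \textit{reflector} is a $c$-peelable graph $\Rc$ in which
one node, the \textit{root}, has degree $c-1$ and all others have
degree at least~$c$. We fix one for each~$c$.
\begin{itemize}
\item For odd $c$, let $X$ be the icosahedron if $c=5$ and the complete
  graph on $c+1$ nodes otherwise. Take $(c-1)/2$ copies of $X$,
  subdivide one edge in each, and identify the subdividing nodes to
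  form the root. All other nodes have degree exactly~$c$.
\item For $c=4$, join two new nodes to all the nodes of a five-cycle
  and delete one of these ten edges. The root is the end of the deleted
  edge on the cycle.
\item For even $c\ge6$, delete one edge from the complete graph on
  $c+1$ nodes. Join a new root to the two ends of that edge and to
  $c-3$ further nodes.
\end{itemize}
In the first and third cases, removing the root leaves proper subgraphs
of connected $c$-regular graphs, which are $c$-peelable. In the second,
a peeling order goes around the cycle from the root and ends with the
two other nodes. The reflector is planar for $c\le5$ and has five nodes
for $c=3$.

\begin{lemma}\longthmtitle{Reduction to a common
    threshold}\label{lem:reflector}
  Let $\Hc$ be an acyclically oriented graph that has a peeling order
  for thresholds $h\le c$. Form $\G$ by joining each node $v$ to the
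  roots of $c-h(v)$ new copies of $\Rc$, and extend the orientation
  acyclically. Then $\G$ is $c$-peelable, and it is planar if $\Hc$ is
  planar and $c\le5$. With threshold $c$ on $\G$, the following hold.
  \begin{enumerate}[(i)]
  \item Every sequential execution on $\Hc$ is the restriction of a
    sequential execution on~$\G$.
  \item Every complete execution on $\G$ restricts to a complete
    execution on $\Hc$, apart from steps in which no node of $\Hc$
    updates.
  \item There is a constant $K$, depending only on $c$, such that in a
    synchronous execution on $\G$ a node enabled in $\Hc$ updates
    within the next $K$ steps.
  \end{enumerate}
\end{lemma}
\begin{proof}
  A peeling order of $\Hc$ followed by peeling orders of the reflectors
  is a peeling order of~$\G$. The joining edges are bridges, so
  planarity is preserved.

  Say that a reflector is \textit{at rest} if none of its nodes is
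  enabled. Consider a reflector at rest together with the node $v$ to
  which it is joined. This acyclically oriented graph has a source. A
  node of the reflector has degree at least $c$ in it and would be
  enabled if it were a source. The source is therefore $v$, and the
  joining edge leaves~$v$. Consequently, if $v$ is enabled in $\Hc$ and
  its reflectors are at rest, then it is enabled in~$\G$. Conversely,
  if $v$ is enabled in $\G$, then it is enabled in~$\Hc$, since it has
  only $c-h(v)$ joining edges. These two facts prove~(ii).

  While $v$ does not update, the steps taken inside one of its
  reflectors form an execution on the $c$-peelable graph obtained by
  attaching a leaf to the root of~$\Rc$. By the upper bound in
  Theorem~\ref{thm:fib}, such executions have at most $K-1$ steps, for
  some $K$ that depends only on~$c$. To obtain~(i), bring the
  reflectors of $v$ to rest before each update of~$v$. For~(iii),
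  suppose that $v$ is enabled in $\Hc$ and does not update for $K-1$
  synchronous steps. All its reflectors are then at rest, so it updates
  at the next step.
\end{proof}

\end{document}
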